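\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm}
\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{obs}[thm]{Observation}
\newtheorem{cor}[thm]{Corollary}
\newcommand{\R}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}
\newcommand{\NR}{NR_q}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\vol}{vol}

\begin{document}

\title{The individually fair $k$-center with outliers on sampled data:\\ from sphere covering to sphere packing}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In the individually fair $k$-center with outliers (IF$k$CO), we select $k$ centers and $q$ outliers among $n$ vertices. The fairness ratio of a served vertex is its distance to a center divided by its distance to its $\lceil (n-q)/k\rceil$-th nearest neighbor, and the largest ratio is to be minimized. The optimum is known to lie between $1/2$ and $2$, which yields a $4$-approximation. We determine the optimum asymptotically for vertices sampled from an arbitrary density on $\R^d$, or on a countable union of $d$-dimensional submanifolds of a Euclidean space. If $k\to\infty$, $n/k\to\infty$ and $q/n\to\eps<1$, the optimum converges in probability to a constant $\alpha_d(\eps)\in[1,1.194)$ that does not depend on the density. No smoothness or tail assumption is needed, and an adversary may move $o(n)$ vertices. Without outliers, the constant is the $d$-th root of the sphere covering density. It equals $1$ if and only if the served fraction $1-\eps$ is at most the sphere packing density. In the plane we obtain the whole curve, which falls from $1.0996$ to $1$ as $\eps$ grows from $0$ to $9.31\%$. We also give a deterministic polynomial-time algorithm that is a $4$-approximation on every instance and a $(1+o(1))$-approximation on these sampled instances, without knowing the density or the dimension.

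\medskip\noindent\textbf{Keywords:} $k$-center $\cdot$ Individual fairness $\cdot$ Outliers $\cdot$ Sphere packing $\cdot$ Probabilistic analysis
\end{abstract}

\section{Introduction}

Individual fairness in clustering asks that the distance from a person to a center be reasonable for the population density around that person. Jung, Kannan and Lutz \cite{jkl} formalize this by comparing the distance to a center with the distance to the $\lceil n/k\rceil$-th nearest neighbor. They show that the best achievable ratio lies in $[1/2,2]$, by a greedy rule that also appears in \cite{ple,cdg}. They further show that ratio $1$ is always achievable on a line, while some planar instances need $\sqrt2$. Later work adds $k$-median and $k$-means costs \cite{mv,cn,vy} and reduces the running time \cite{ebb}.

Han, Xu, Xu and Yang \cite{hxxy} introduce the individually fair $k$-center with outliers (IF$k$CO). Here $q$ vertices may be left unserved, and a neighborhood shrinks to $\lceil (n-q)/k\rceil$ vertices, the average load of a center rounded up. They prove the same bounds $1/2$ and $2$, and hence a $4$-approximation. For arbitrary prescribed radii, ratios $9$ and $1+3\sqrt3$ are given in \cite{bccn,cs}.

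These bounds do not depend on $q$, so they do not tell us what outliers are good for. It is not even clear that outliers help, since a larger $q$ also makes every neighborhood smaller. Nor do the bounds match experience. The ratios observed in \cite{hxxy} on random instances, with varying $n$, $k$ and $q$, never exceed $1.31$. Those observed in \cite{jkl} on the addresses of two different counties are both about $1.34$, and the loads of the centers are noticeably balanced. We therefore ask how fair a clustering of a large population can be, how the answer depends on the outliers, and whether it can be reached efficiently.

We answer these questions for sampled data. Let $\theta_d(\eps)$ be the least density of an arrangement of equal balls in $\R^d$ that leaves at most an $\eps$ fraction of space uncovered, and put
\begin{equation}\label{eq:alpha}
\alpha_d(\eps)=\left(\frac{\theta_d(\eps)}{1-\eps}\right)^{1/d}.
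\end{equation}
We make three contributions.
\begin{itemize}
\item Contribution 1: For every $d$-dimensional density, the optimal ratio converges to $\alpha_d(\eps)$, where $\eps$ is the limiting fraction of outliers (Theorem~\ref{thm:limit}). This includes $q=0$, the problem of \cite{jkl}, where even the adversarial vertices and those far in the tails must be served.

\item Contribution 2: One deterministic polynomial-time algorithm, which reads only the distances, attains this limit for all densities and all dimensions (Theorem~\ref{thm:alg}). On sampled data the guarantee thus improves from $4$ to $1+o(1)$.

\item Contribution 3: The limit is below $1.194$ in every dimension. It equals the ideal value $1$ exactly when $\eps\ge1-\delta_d$, where $\delta_d$ is the sphere packing density (Theorem~\ref{thm:packing}). In that range every asymptotically optimal solution has balanced loads (Corollary~\ref{cor:load}). In the plane the limit has an explicit formula (Theorem~\ref{thm:plane}).
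\end{itemize}

The closest earlier results concern objectives without fairness. They are the asymptotic theory of quantization \cite{zador,gl,gruber} and the probabilistic analysis of geometric location problems \cite{papa,zemel}, where the limits depend on the density or on its support. From that theory we borrow the approximation of a density by a step function. Solving small blocks exactly follows Karp \cite{karp} and Hochbaum and Maass \cite{hm}, and the planar formula rests on a theorem of Fejes T\'oth \cite{ft}. An additional difficulty here is that the objective is a maximum and the radii depend on the data, so a few irregular vertices could determine the optimum. Lemma~\ref{lem:repair} shows that they can be served with $o(k)$ centers, although they may be far more numerous than $k$.

Section 2 describes the problem, the function $\theta_d$ and a greedy subroutine. Section 3, the main part, proves the limit and gives the algorithm. Section 4 evaluates the limit, and Section 5 discusses what remains open.

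\section{Preliminaries}

\subsection{Problem descriptions}

An IF$k$CO instance consists of a set $V$ of $n$ vertices in a metric space, possibly with repeated locations, and integers $k\ge1$ and $0\le q<n$. Put
$$M=\lceil (n-q)/k\rceil .$$
The \emph{neighborhood radius} $\NR(i)$ is the least $r$ such that at least $M$ vertices, counting $i$, lie within distance $r$ of $i$. By the triangle inequality, $\NR(i)\le\NR(j)+\dist(i,j)$.

A set $S$ \emph{$\beta$-serves} $i$ if $\dist(i,S)\le\beta\,\NR(i)$. A solution consists of centers $S\subseteq V$ with $|S|\le k$, outliers $O\subseteq V$ with $|O|\le q$, and an assignment of every other vertex to a nearest center. Its \emph{ratio} is the least $\beta$ such that $S$ $\beta$-serves all of $V\setminus O$. Let $OPT$ be the least ratio of a solution.

Fix integers $1\le d\le D$. A Borel probability measure $\mu$ on Euclidean $\R^D$ is a \emph{$d$-dimensional density} if it is absolutely continuous with respect to $d$-dimensional Hausdorff measure on a countable union of $d$-dimensional $C^1$ submanifolds. For $d=D$, this just means that $\mu$ has a density. A \emph{sampled instance} is obtained by drawing $n$ independent points from $\mu$, after which an adversary moves at most $m_n$ of them anywhere in $\R^D$. We keep $\mu$ fixed, let $n\to\infty$, and always assume
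\begin{equation}\label{eq:regime}
k\to\infty,\qquad n/k\to\infty,\qquad q/n\to\eps\in[0,1),\qquad m_n/n\to0 .
\end{equation}
Consequently $M\to\infty$, $M/n\to0$ and $kM=(1-\eps+o(1))n$.

\subsection{Partial coverings}

A \emph{disc} is a closed ball in $\R^d$, and $\omega$ is the volume of the unit disc. Let $Q_L=[0,L)^d$. For $\eps\in[0,1]$, an \emph{$\eps$-pattern} is a pair $(L,C)$, with $L>0$ and $C\subseteq\R^d$ finite, such that the unit discs centered at $C$ leave at most volume $\eps L^d$ of $Q_L$ uncovered. Its \emph{density} is $\omega|C|/L^d$. Define $\theta_d(\eps)$ as the infimum of the densities of $\eps$-patterns. Then $\theta_d(0)$ is the classical sphere covering density. Clearly $\theta_d$ is nonincreasing, $\theta_d(1)=0$ and $\theta_d(\eps)\ge1-\eps$.

\begin{lem}\label{lem:theta}
The function $\theta_d$ is convex and continuous on $[0,1]$.
\end{lem}
\begin{proof}
Take an $\eps_1$-pattern and an $\eps_2$-pattern, of densities $\theta'$ and $\theta''$. Cut a large cube $Q_L$ into two boxes of relative volumes $\lambda$ and $1-\lambda$. Fill each box with as many whole translates of its pattern as fit in a grid, and cover the remainder with $O(L^{d-1})$ unit discs. This gives a $(\lambda\eps_1+(1-\lambda)\eps_2)$-pattern of density at most $\lambda\theta'+(1-\lambda)\theta''+O(1/L)$. Hence $\theta_d$ is convex. It is therefore continuous on $(0,1)$, and also at $1$, because $\theta_d(\eps)\le(1-\eps)\theta_d(0)$.

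For continuity at $0$, take an $\eps$-pattern $(L,C)$ and $\gamma\in(0,1/2)$. By repeating the pattern we may assume $L\ge1$. Let $Z$ be a maximal subset of $\{x\in Q_L:\dist(x,C)>1+\gamma\}$ with pairwise distances greater than $1$. The discs of radius $\gamma$ around $Z$ are disjoint and uncovered, and each meets $Q_L$ in volume at least $\omega(\gamma/2)^d$. Thus $\omega|Z|\le(2/\gamma)^d\eps L^d$. The discs of radius $1+\gamma$ around $C\cup Z$ cover $Q_L$. After rescaling,
$$\theta_d(0)\le(1+\gamma)^d\bigl(\theta_d(\eps)+(2/\gamma)^d\eps\bigr).$$
Let $\eps\to0$ and then $\gamma\to0$.
\end{proof}

\begin{obs}\label{obs:range}
The function $\alpha_d$ in \eqref{eq:alpha} is continuous and nonincreasing on $[0,1)$, and
$$1\le\alpha_d(\eps)\le\sqrt{\pi e/6}<1.194 .$$
\end{obs}
\begin{proof}
Monotonicity follows from convexity and $\theta_d(1)=0$, so only the upper bound at $\eps=0$ needs an argument. We have $\theta_1(0)=1$. For $d\ge2$, the lattice $A_d^*$ gives a covering of density $\omega\sqrt{d+1}\,\bigl(\frac{d(d+2)}{12(d+1)}\bigr)^{d/2}$ \cite[Chapter 2]{splag}. Stirling's inequality gives $\omega\le(2\pi e/d)^{d/2}/\sqrt{\pi d}$. Hence
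\[
\theta_d(0)^2\le\Bigl(\frac{\pi e}{6}\Bigr)^d\cdot\frac1\pi\cdot\frac{(d+1)^2}{d(d+2)}\Bigl(1+\frac1{d+1}\Bigr)^{d+1}
\le\Bigl(\frac{\pi e}{6}\Bigr)^d\cdot\frac{9e}{8\pi}<\Bigl(\frac{\pi e}{6}\Bigr)^d. \qedhere
\]
\end{proof}

\subsection{A greedy subroutine}

Algorithm 1 is the greedy rule of \cite{jkl,hxxy}, applied to a subset of the vertices. It is shown in \cite{hxxy} that the first $k$ vertices selected by $\mathrm{Greedy}(V,2)$, or all of them if there are fewer, $2$-serve at least $n-q$ vertices and give a $4$-approximation.

\begin{algorithm}[ht]
\caption{$\mathrm{Greedy}(W,b)$.}
\textbf{Input:} A set $W\subseteq V$ and a number $b>0$.\\
\textbf{Output:} A set $S\subseteq W$ that $b$-serves every vertex of $W$.
\begin{description}
\item[Step 1] Set $S:=\emptyset$.
\item[Step 2] While $W\ne\emptyset$, add to $S$ a vertex $s\in W$ of least $\NR(s)$, and remove from $W$ every $i$ with $\dist(i,s)\le b\,\NR(i)$.
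\item[Step 3] Output $S$.
\end{description}
\end{algorithm}

\begin{obs}\label{obs:greedy}
Distinct vertices $s,s'$ selected by $\mathrm{Greedy}(W,b)$ satisfy
$$\dist(s,s')>b\max\{\NR(s),\NR(s')\}.$$
If $V\subseteq\R^D$ and $b=1$, every point lies in at most $3^D$ of the closed balls $B(s,\NR(s))$ around the selected vertices.
\end{obs}
\begin{proof}
The later of $s,s'$ has the larger radius and was not removed by the earlier, which proves the inequality. If $p$ lies in both balls, then $\|s-s'\|>\max\{\|s-p\|,\|s'-p\|\}$. So $p\ne s,s'$, and the angle at $p$ exceeds $60^\circ$. By comparing volumes, at most $3^D$ unit vectors have pairwise distances greater than $1$.
\end{proof}

\section{Asymptotically optimal solutions for the IF$k$CO}

We first isolate a deterministic property of sampled instances. From it we derive matching bounds on $OPT$, and then the algorithm.

\subsection{Regular instances}

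Identify $\R^d$ with $\R^d\times\{0\}\subseteq\R^D$, and let $1/\eta$ be a positive integer. An instance is \emph{$\eta$-regular} if there are finitely many disjoint sets $P_j\subseteq V$, called \emph{patches}, with scales $\rho_j>0$, integers $L_j\ge1/\eta$ and \emph{charts} $\Phi_j:\R^D\to\R^D$, such that the following hold.
\begin{itemize}
\item[(R1)] For all $u,v\in\R^D$,
$$(1-\eta)\|\Phi_j(u)-\Phi_j(v)\|\le\|u-v\|/\rho_j\le(1+\eta)\|\Phi_j(u)-\Phi_j(v)\|.$$
\item[(R2)] The chart $\Phi_j$ maps $P_j$ into $Q_{L_j}$. When this cube is divided into \emph{cells} of side $\eta$, each cell receives at most $a:=M\eta^d/\omega$ vertices of $P_j$.
\item[(R3)] $\sum_j|P_j|\ge(1-\eta)n$ and $\sum_jML_j^d/\omega\le n$.
\item[(R4)] $\|u-v\|\ge(\rho_j+\rho_l)/\eta$ whenever $u\in P_j$, $v\in P_l$ and $j\ne l$.
\end{itemize}
Thus a unit disc in a chart has room for about $M$ vertices. The \emph{deficit} of a cell is $a$ minus the number of patch vertices that it receives. By (R3), the total deficit is at most $\eta n$.

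\begin{lem}\label{lem:sample}
For every fixed $\eta$, a sampled instance is $\eta$-regular with probability tending to $1$, whatever the adversary does.
\end{lem}
\begin{proof}
We first approximate $\mu$. Call a set a \emph{sheet} if, in some orthonormal coordinates, it is the graph of an $(\eta/2)$-Lipschitz map $g:\R^d\to\R^{D-d}$. Every point of a $C^1$ submanifold has a relative neighborhood contained in a sheet. Indeed, write the manifold locally as a graph over a small disc in the tangent space, and extend the map by composing it with the nearest-point projection onto that disc. So $\mu$ is concentrated on countably many sheets.

By inner regularity, all but an arbitrarily small part of $\mu$ lies on finitely many disjoint compact sets, each contained in a sheet. For such a set $K$, the projection of $\mu|_K$ to $\R^d$ has a density, because the Lipschitz lift of a null set has zero $d$-dimensional Hausdorff measure. Approximate this density in $L^1$ by a step function on finitely many disjoint closed cubes, each meeting the projection of $K$. If the cubes are small enough, their lifts to the sheets are disjoint also for different sets $K$.

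We obtain finitely many disjoint compact sets $G_j$ and constants $c_j>0$ as follows. The set $G_j$ is the graph of an $(\eta/2)$-Lipschitz map $g_j$ over a cube $x_j+[0,\ell_j]^d$. If $\nu$ is the sum of the lifts of $c_j$ times Lebesgue measure on these cubes, then $|\mu-\nu|(\R^D)\le\eta/4$. By starting from a closer approximation and scaling it down, we also ensure $\nu(\R^D)\le1$. None of this depends on $n$.

Define $\rho_j$ by $nc_j\omega\rho_j^d=M$. In the coordinates of $G_j$, put
$$\Phi_j(x,z)=\bigl(x-x_j,\;z-g_j(x)\bigr)/\rho_j,\qquad L_j=\lfloor\ell_j/\rho_j\rfloor .$$
The Lipschitz bound gives (R1). Since $M/n\to0$, we have $\rho_j\to0$. So for large $n$ we have $L_j\ge1/\eta$, and (R4) holds for any choice of $P_j\subseteq G_j$.

For each cell, let $Z$ be its preimage in $G_j$. Then $n\nu(Z)=a$. If there are $N$ cells in all, then
$$(1-\eta/4-o(1))n\le Na=\sum_jML_j^d/\omega\le n .$$
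Let $X_Z$ be the number of points drawn in $Z$. Its variance is at most $n\mu(Z)$, so the Cauchy--Schwarz inequality gives
$$\mathbb{E}\sum_Z|X_Z-n\mu(Z)|\le\sum_Z\sqrt{n\mu(Z)}\le\sqrt{Nn}\le n/\sqrt a=o(n).$$
By Markov's inequality, $\sum_Z|X_Z-a|\le\eta n/2$ with probability tending to $1$. Form the patches by keeping, in each $Z$, as many unmoved points as possible up to $\lfloor a\rfloor$. We keep at least $N\lfloor a\rfloor-\eta n/2-m_n\ge(1-\eta)n$ vertices for large $n$. This proves (R2) and (R3).
\end{proof}

By a diagonal argument there is a sequence $\eta=\eta_n\to0$ such that the instance is $\eta_n$-regular with probability tending to $1$. It therefore suffices to prove our limits for an arbitrary deterministic sequence of $\eta_n$-regular instances satisfying \eqref{eq:regime}. We fix such a sequence and take $n$ large. Terms $o(1)$ are uniform over vertices and patches, but may depend on parameters declared fixed. Constants in $O(\cdot)$ depend only on $d$.

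Put $\tau=\eta^{1/(4d)}$ and $R=1/\tau$. A vertex $x\in P_j$ is \emph{good} if
\begin{itemize}
\item[(G1)] the disc of radius $R$ around $\Phi_j(x)$, called its \emph{window}, lies in $Q_{L_j}$;
\item[(G2)] the cells meeting its window have total deficit at most $\sqrt\eta\,M$;
\item[(G3)] at most $\sqrt\eta\,M$ vertices outside $P_j$ lie within distance $R\rho_j$ of $x$.
\end{itemize}
All other vertices, including those in no patch, are \emph{bad}.

\begin{obs}\label{obs:count}
A disc of radius $r$ receives at most $M(r+\sqrt d\,\eta)^d$ vertices of $P_j$ under $\Phi_j$. If it lies in the window of a good vertex of $P_j$ and $r\ge\sqrt d\,\eta$, it receives at least $M\bigl((r-\sqrt d\,\eta)^d-\sqrt\eta\bigr)$ of them.
\end{obs}
\begin{proof}
The cells meeting the disc lie in the concentric disc of radius $r+\sqrt d\,\eta$. The cells inside it cover the concentric disc of radius $r-\sqrt d\,\eta$. Apply (R2) and (G2).
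\end{proof}

\begin{obs}\label{obs:bad}
There are $o(n)$ bad vertices.
\end{obs}
\begin{proof}
At most $\eta n$ vertices lie in no patch. Since $L_j\ge1/\eta$, conditions (R2) and (R3) show that $O(R\eta n)$ vertices violate (G1). A cell meets the windows of $O(R^dM)$ vertices, and the total deficit is at most $\eta n$. Hence the number of vertices violating (G2) is
$$O\bigl(R^dM\cdot\eta n/(\sqrt\eta\,M)\bigr)=O(\eta^{1/4}n).$$
By (R4), a vertex counted in (G3) lies in no patch, and it is within distance $R\rho_j$ of $P_j$ for at most one $j$. It is therefore counted by $O(R^dM)$ vertices, and the same bound applies to (G3).
\end{proof}

\begin{lem}\label{lem:radius}
Let $x\in P_j$ be good, and let $v\in V$ satisfy $\|v-x\|\le R\rho_j/10$. Write $\Phi_j(v)=(y,z)\in\R^d\times\R^{D-d}$. Then
$$(1-\eta)\sqrt{(1-\tau)^2+\|z\|^2}\;\le\;\frac{\NR(v)}{\rho_j}\;\le\;(1+\eta)\sqrt{(1+\tau)^2+\|z\|^2}.$$
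In particular, $\NR(x)=(1+o(1))\rho_j$.
\end{lem}
\begin{proof}
By (R1), $\|\Phi_j(v)-\Phi_j(x)\|\le R/9$. So the disc of radius $1+\tau$ around $y$ lies in the window of $x$. As $\sqrt\eta=o(\tau)$, it receives at least $M$ vertices by Observation~\ref{obs:count}. This gives the upper bound.

Now consider the vertices whose images are within distance $\sqrt{(1-\tau)^2+\|z\|^2}$ of $\Phi_j(v)$. They are all within distance $R\rho_j$ of $x$, so at most $\sqrt\eta\,M$ of them lie outside $P_j$. The others are mapped into the disc of radius $1-\tau$ around $y$, which receives at most $(1-\tau/2)M$ vertices. The total is less than $M$, which gives the lower bound.
\end{proof}

\subsection{A lower bound}

\begin{lem}\label{lem:lower}
$OPT\ge\alpha_d(\eps)-o(1)$, even if centers may be placed anywhere in $\R^D$.
\end{lem}
\begin{proof}
Take a solution of ratio $\beta\le2$. By Lemma~\ref{lem:radius} and (R4), no center serves good vertices of two different patches. Let $k_j$ centers serve good vertices of $P_j$, so that $\sum_jk_j\le k$. Map these centers by $\Phi_j$ and project them orthogonally to $\R^d$, obtaining a set $C_j$.

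Projection does not increase distances to points of $\R^d$. Hence there is $b=\beta+o(1)$, with $b>0$, such that every cell receiving a good served vertex is covered by the discs of radius $b$ around $C_j$. Let $e_j$ be the fraction of $Q_{L_j}$ that these discs leave uncovered. A cell meeting the uncovered set receives only outliers and bad vertices. Taking the deficit into account,
$$\sum_je_jML_j^d/\omega\le q+o(n)+\eta n .$$
Put $w_j=L_j^d/\sum_lL_l^d$. Since $\sum_lML_l^d/\omega\ge(1-\eta)n$, we get $\sum_jw_je_j\le\eps+o(1)$.

The pair $(L_j/b,\,C_j/b)$ is an $e_j$-pattern, so $\theta_d(e_j)\le\omega k_jb^d/L_j^d$. By Lemma~\ref{lem:theta},
$$\theta_d(\eps)-o(1)\le\sum_jw_j\theta_d(e_j)\le\frac{\omega kb^d}{\sum_lL_l^d}\le\frac{kMb^d}{(1-\eta)n}=(1-\eps+o(1))\,b^d .$$
Thus $\beta\ge\alpha_d(\eps)-o(1)$.
\end{proof}

\subsection{A matching solution}

We first copy a pattern into every patch, keeping a few centers in reserve.

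\begin{lem}\label{lem:pattern}
Fix $\beta\in(\alpha_d(\eps),2)$. There is a constant $\sigma>0$ such that some set of at most $(1-\sigma)k$ good vertices $\beta$-serves all but $((1-\sigma)\eps+o(1))n$ vertices.
\end{lem}
\begin{proof}
Fix $\beta_0\in(\alpha_d(\eps),\beta)$ and put $\gamma=(\beta-\beta_0)/2$. We have $\theta_d(\eps)<(1-\eps)\beta_0^d$. By continuity, for some fixed $\sigma>0$ there is a fixed $(1-\sigma)\eps$-pattern $(L,C)$ of density less than $(1-2\sigma)(1-\eps)\beta_0^d$. Moving each point of $C$ to its nearest point in the closure of $Q_L$ loses no coverage, so assume that $C$ lies in this closure.

Scale the pattern by $\beta_0$, and fill every $Q_{L_j}$ with as many whole translates as fit in a grid. By (R3), the total number of pattern points is at most
$$(1-2\sigma)(1-\eps)\sum_jL_j^d/\omega\le(1-2\sigma)(1-\eps)\,n/M\le(1-\sigma)k .$$
The discs of radius $\beta_0$ around them leave at most a $(1-\sigma)\eps+o(1)$ fraction of each cube uncovered.

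For each pattern point $c$ of the $j$-th cube, select a good vertex of $P_j$ whose image is within distance $\gamma$ of $c$. If there is none, drop $c$. The cells inside the disc of radius $\gamma$ around $c$ have total volume at least $\omega(\gamma/4)^d$. If $c$ is dropped, their deficits and their bad vertices therefore add up to at least $(\gamma/4)^dM$. Since the pattern is fixed, each cell lies in a bounded number of these discs. By Observation~\ref{obs:bad}, only $o(n/M)$ points are dropped. The discs of radius $\beta_0$ around the remaining points thus leave total volume at most $((1-\sigma)\eps+o(1))\,\omega n/M$ uncovered.

By (R2), at most $((1-\sigma)\eps+o(1))n$ patch vertices belong to wholly uncovered cells. Every other good vertex of $P_j$ is within distance $(\beta_0+\gamma+o(1))\rho_j$ of a selected vertex, and is $\beta$-served by Lemma~\ref{lem:radius}.
\end{proof}

When $\eps>0$, this already leaves fewer than $q$ vertices unserved. When $\eps=0$, the remaining $o(n)$ vertices may all have to be served, and we use the reserve. For an integer $t\ge1$, call a vertex $i$ \emph{$t$-typical} if at least $2^{-t}M$ vertices lie within distance $\NR(i)/t$ of it. Unlike goodness, this can be tested from the distances.

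\begin{obs}\label{obs:typical}
For every sufficiently large fixed $t$, all good vertices are $t$-typical.
\end{obs}
\begin{proof}
The disc of radius $1/(2t)$ around the image of a good vertex receives at least $(2t)^{-d}M/2\ge2^{-t}M$ vertices. Apply Lemma~\ref{lem:radius}.
\end{proof}

\begin{lem}\label{lem:repair}
Fix $\beta\in[1,2]$, $\gamma\in(0,1/2)$ and $t\ge1/\gamma$. Let $S$ be a set of $t$-typical vertices, and let $U$ consist of the vertices that are bad or not $\beta$-served by $S$. If no vertex of a set $W\subseteq V$ is $(\beta+6\gamma)$-served by $S$, then
$$|\mathrm{Greedy}(W,1)|\le\frac{2\cdot3^D}{\gamma^d}\cdot\frac{|U|}{M}.$$
\end{lem}
\begin{proof}
By Observation~\ref{obs:greedy}, it suffices to show that for every $v\in W$ the ball $B(v,\NR(v))$ contains at least $\gamma^dM/2$ vertices of $U$. The ball contains at least $M$ vertices, so we may assume that one of them, $x$, is not in $U$. Then $x$ is good, say $x\in P_j$, and $\dist(x,S)\le3\rho_j$.

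If $\|v-x\|>R\rho_j/10$, then
$$\dist(v,S)\le\|v-x\|+3\rho_j\le(1+30/R)\,\NR(v),$$
contrary to $v\in W$. So Lemma~\ref{lem:radius} applies to $v$. Write $\Phi_j(v)=(y,z)$, and let $A$ be the set of vertices of $P_j$ mapped into the disc of radius $\gamma$ around $y$. Observation~\ref{obs:count} gives $|A|\ge\gamma^dM/2$. Since $\eta\|z\|^2\le\eta R^2=o(1)$,
$$(1+\eta)\sqrt{\gamma^2+\|z\|^2}\le(1-\eta)\sqrt{(1-\tau)^2+\|z\|^2}.$$
Hence $A\subseteq B(v,\NR(v))$. It remains to show $A\subseteq U$.

Suppose $u\in A\setminus U$. Then $u$ is good, and some $c\in S$ has $\|u-c\|\le(\beta+o(1))\rho_j$. Write $\Phi_j(u)=(y_u,0)$ and $\Phi_j(c)=(y_c,z_c)$. We have $\NR(c)\le\NR(u)+\|u-c\|\le(3+o(1))\rho_j$. As $c$ is $t$-typical, more than $\sqrt\eta\,M$ vertices lie within distance $\NR(c)/t$ of it. By (G3) for $u$, one of them is in $P_j$. Thus $\|z_c\|\le4/t\le4\gamma$, and
\begin{align*}
\|\Phi_j(v)-\Phi_j(c)\|&\le\|(y_u-y_c,\,z)\|+\|y-y_u\|+\|z_c\|\\
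&\le\sqrt{\beta^2+\|z\|^2}+5\gamma+o(1)\\
&\le(\beta+5\gamma+o(1))\sqrt{1+\|z\|^2}.
\end{align*}
The last step uses $\beta\ge1$. By Lemma~\ref{lem:radius}, the center $c$ then $(\beta+6\gamma)$-serves $v$, a contradiction.
\end{proof}

These lemmas give our main result.

\begin{thm}\label{thm:limit}
For every $d$-dimensional density $\mu$, the optimum of a sampled instance satisfying \eqref{eq:regime} converges in probability to $\alpha_d(\eps)$. The same holds if centers may be placed anywhere in $\R^D$.
\end{thm}
\begin{proof}
Lemma~\ref{lem:lower} gives the lower bound. Fix $\beta\in(\alpha_d(\eps),2)$, and take $S$ and $\sigma$ from Lemma~\ref{lem:pattern}. If $\eps>0$, then $S$ $\beta$-serves at least $n-q$ vertices, so $OPT\le\beta$.

If $\eps=0$, fix $\gamma\in(0,1/2)$, and let $W$ be the set of vertices not $(\beta+6\gamma)$-served by $S$. By Observation~\ref{obs:typical}, Lemma~\ref{lem:repair} applies, with $|U|=o(n)$. So $\mathrm{Greedy}(W,1)$ selects $o(n/M)=o(k)$ vertices. Together with $S$ they form at most $k$ centers that $(\beta+6\gamma)$-serve every vertex. Finally, let $\beta\downarrow\alpha_d(\eps)$ and $\gamma\downarrow0$.
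\end{proof}

\subsection{An asymptotically optimal algorithm}

The solution above uses the charts and a nearly optimal pattern, neither of which is part of the input. Algorithm 2 needs neither. It uses the greedy rule to cut the instance into blocks, to select a few candidate centers in each block, and to repair the result.

\begin{algorithm}[ht]
\caption{A Block Algorithm for the IF$k$CO.}
\textbf{Input:} An IF$k$CO instance in any metric space.\\
\textbf{Output:} A solution with at most $k$ centers and at most $q$ outliers.
\begin{description}
\item[Step 1] Record the set of the first (at most) $k$ vertices selected by $\mathrm{Greedy}(V,2)$.
\item[Step 2] For $t=1,\dots,\lfloor\log_2n\rfloor$, do the following.
\begin{description}
\item[(a)] Run $\mathrm{Greedy}(T,t)$ on the set $T$ of $t$-typical vertices. For each selected $s$, let the \emph{block} $B_s$ consist of the vertices $i$ removed by $s$ with $\NR(i)\le2\NR(s)$. Set $N_s:=\mathrm{Greedy}(B_s,1/t)$. If some $|N_s|>\log_2n$, go to the next $t$.
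\item[(b)] For every $b\in\{1,1+\frac1t,\dots,2\}$ and $h\in\{0,\dots,k\}$, choose sets $S_s\subseteq N_s$ with $\sum_s|S_s|\le h$ that maximize
$$\sum_s|\{i\in B_s: S_s\text{ $b$-serves }i\}|.$$
Record $S_{b,h}:=\bigcup_sS_s$.
\item[(c)] For every such $S_{b,h}$ and every $b'\in\{1,1+\frac1t,\dots,2\}$, let $W$ be the set of vertices not $b'$-served by $S_{b,h}$. Record $S_{b,h}\cup\mathrm{Greedy}(W,1)$ if it has at most $k$ vertices.
\end{description}
\item[Step 3] For each nonempty recorded set, take as outliers the $q$ vertices of largest fairness ratio. Output the best of these solutions.
\end{description}
\end{algorithm}

In Step 2(b), each $N_s$ has at most $n$ subsets. We find the best subset of each size by enumeration, and combine the blocks by dynamic programming on the number of centers. So the algorithm takes polynomial time, with an exponent independent of the dimension.

Call a good vertex $x\in P_j$ \emph{cut} if some good vertex of $P_j$ within distance $3\rho_j$ of $x$ belongs to a different block.

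\begin{lem}\label{lem:blocks}
For every sufficiently large fixed $t$, Step 2(a) does not skip $t$, every good vertex belongs to a block, and $O(n/t)$ good vertices are cut.
\end{lem}
\begin{proof}
The block $B_s$ lies within distance $2t\NR(s)$ of $s$, and the vertices of $N_s$ are more than $\NR(s)/t$ apart. Comparing volumes gives $|N_s|\le(4t^2+1)^D\le\log_2n$ for large $n$.

A good vertex $x\in P_j$ is $t$-typical, so it is removed by some selected $s$. Then $\|x-s\|\le(t+o(1))\rho_j$ and $\NR(s)\le\NR(x)=(1+o(1))\rho_j$. Write $\Phi_j(s)=(y_s,z_s)$. Lemma~\ref{lem:radius} and (G1) imply
\begin{equation}\label{eq:pivot}
\NR(s)=(1+o(1))\rho_j,\qquad\|z_s\|=o(1),\qquad y_s\in Q_{L_j}.
\end{equation}
In particular $x\in B_s$. By \eqref{eq:pivot} and Observation~\ref{obs:greedy}, the points $y_s$ of those $s$ that remove good vertices of $P_j$ are at least $t/2$ apart. So there are $O((L_j/t)^d)$ such $s$.

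Suppose that $x$ is cut because of $x'$. Let $s$ be the first selected vertex that removes one of them. That one is within distance $(t+o(1))\rho_j$ of $s$, and the other is at distance more than $(t-o(1))\rho_j$. Therefore
$$t-4\le\|\Phi_j(x)-y_s\|\le t+4 .$$
By (R2), this shell receives $O(t^{d-1}M)$ vertices. Hence $P_j$ has $O(ML_j^d/t)$ cut vertices. Sum over $j$ and use (R3).
\end{proof}

\begin{thm}\label{thm:alg}
Algorithm 2 is a deterministic polynomial-time $4$-approximation algorithm for the {\rm IF}$k${\rm CO}. On sampled instances from any $d$-dimensional density, under \eqref{eq:regime}, the ratio of its solution converges in probability to $\alpha_d(\eps)$. On these instances it is therefore a $(1+o(1))$-approximation with probability tending to $1$.
\end{thm}
\begin{proof}
The worst-case guarantee follows from Step 1 and \cite{hxxy}. For the limit, Lemma~\ref{lem:lower} leaves only the upper bound to prove. Fix $\gamma\in(0,1/20)$ and put $\beta=\alpha_d(\eps)+\gamma$. By Observation~\ref{obs:range}, $\beta+10\gamma<2$. Take $S$ and $\sigma$ from Lemma~\ref{lem:pattern}, and then fix a large $t\ge1/\gamma$.

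Every $c\in S$ is good, so it lies in a block $B_s$. Replace it by a vertex $c'\in N_s$ within distance $\NR(c)/t$. Let $x$ be a good vertex that is not cut and is $\beta$-served by $c$. By (R4), $x$ and $c$ belong to the same patch, and hence to the same block. By Lemma~\ref{lem:radius}, $c'$ $(\beta+2/t)$-serves $x$.

Choose a grid value $b\in[\beta+2/t,\,\beta+3/t]$ and $h=|S|$. The vertices $c'$ are a feasible choice in Step 2(b). By Lemma~\ref{lem:blocks}, the number of vertices not $b$-served by $S_{b,h}$ is at most
$$\bigl((1-\sigma)\eps+O(1/t)+o(1)\bigr)n .$$
If $\eps>0$, this is at most $q$ once $t$ is large enough, since $\sigma$ does not depend on $t$. The output then has ratio at most $b$.

If $\eps=0$, choose a grid value $b'\in[b+6\gamma,\,b+6\gamma+1/t]$. The set $S_{b,h}$ consists of $t$-typical vertices, so Lemma~\ref{lem:repair} applies to it, with $b$ in place of $\beta$ and $|U|=O(n/t)$. Step 2(c) adds at most $3^D\gamma^{-d}\cdot O(k/t)$ centers, which is at most $\sigma k$ for large $t$. The enlarged set is recorded, and it $b'$-serves every vertex.

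In both cases the output has ratio at most $\alpha_d(\eps)+11\gamma$ for large $n$. Let $\gamma\to0$.
\end{proof}

\section{Evaluating the limit}

\subsection{The threshold for ideal fairness}

Ratio $1$ is the original goal of individual fairness: every served vertex has a center in its own neighborhood. Let $\delta_d$ be the sphere packing density, that is, the supremum of the fractions of a cube that can be filled by disjoint equal balls contained in it.

\begin{thm}\label{thm:packing}
For $\eps\in[0,1)$, we have $\alpha_d(\eps)=1$ if and only if $\eps\ge1-\delta_d$.
\end{thm}
\begin{proof}
A packing that fills a fraction $\delta$ of a cube is a $(1-\delta)$-pattern of density $\delta$, so $\alpha_d(1-\delta)=1$. Let $\delta\to\delta_d$ and use Observation~\ref{obs:range}.

Conversely, suppose $\theta_d(\eps)=1-\eps$, and let $\gamma,\xi\in(0,1)$. Take an $\eps$-pattern $(L,C)$ with $\omega|C|\le(1-\eps+\xi)L^d$. Let $C'$ be a maximal subset of $C$ whose discs of radius $1-\gamma$ are disjoint and contained in $Q_L$. Every $c\in C\setminus C'$ falls into one of two cases.
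\begin{itemize}
\item It is within distance $2-2\gamma$ of some $c'\in C'$. Then the unit discs around $c$ and $c'$ share a disc of radius $\gamma$.
\item It is within distance $1-\gamma$ of a point outside $Q_L$. Then its unit disc has volume at least $\omega\gamma^d/2$ outside $Q_L$.
\end{itemize}
Adding the unit discs of $C'$ first and the others afterwards, we find
$$(1-\eps)L^d\le\omega|C|-|C\setminus C'|\,\omega\gamma^d/2 .$$
Hence $\omega|C|\ge(1-\eps)L^d$ and $\omega|C\setminus C'|\le2\xi\gamma^{-d}L^d$. The packing around $C'$ shows that
$$\delta_d\ge(1-\gamma)^d\,(1-\eps-2\xi\gamma^{-d}).$$
Let $\xi\to0$ and then $\gamma\to0$.
\end{proof}

Finding the fraction of outliers needed for ideal fairness is thus equivalent to the sphere packing problem. The solved cases \cite{ft,hales,via,ckmrv} give the following thresholds.

\begin{center}
\begin{tabular}{c|ccccc}
$d$ & $1$ & $2$ & $3$ & $8$ & $24$\\ \hline
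$\delta_d$ & $1$ & $\pi/\sqrt{12}$ & $\pi/\sqrt{18}$ & $\pi^4/384$ & $\pi^{12}/12!$\\
$1-\delta_d$ & $0$ & $9.31\%$ & $25.95\%$ & $74.63\%$ & $99.81\%$
\end{tabular}
\end{center}

Jung et al.\ \cite{jkl} expected fairness to balance the loads and checked this by experiment. For sampled data we can prove a quantitative form of it.

\begin{cor}\label{cor:load}
With probability tending to $1$, a sampled instance has a set of $o(n)$ vertices such that, in every solution of ratio $\beta\le2$, each center serves at most $(\beta^d+o(1))M$ vertices outside this set. If $\eps\ge1-\delta_d$, then in every solution of ratio $OPT+o(1)$, all but $o(k)$ centers serve $(1+o(1))(n-q)/k$ vertices.
\end{cor}
\begin{proof}
Take the set of bad vertices. As in Lemma~\ref{lem:lower}, the good vertices served by one center belong to one patch and are mapped into a disc of radius $\beta+o(1)$. Observation~\ref{obs:count} gives the first claim. In the second claim $\beta=1+o(1)$. So each of at most $k$ centers serves at most $(1+o(1))M$ good vertices, while together they serve at least $(1-o(1))kM$. Thus all but $o(k)$ centers serve $(1+o(1))M$ good vertices. All but $o(k)$ centers also serve only $o(M)$ bad ones.
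\end{proof}

\subsection{The plane}

We use the moment theorem of Fejes T\'oth \cite{ft}. Let $H$ be a convex polygon with at most six sides, let $C$ be a finite nonempty planar set, and let $f:[0,\infty)\to[0,\infty)$ be nondecreasing. The theorem states that
$$\int_Hf(\dist(x,C))\,dx\;\ge\;|C|\int_{H'}f(\|x\|)\,dx,$$
where $H'$ is the regular hexagon of area $\vol(H)/|C|$ centered at the origin.

\begin{thm}\label{thm:plane}
For $\eps\ge1-\pi/\sqrt{12}$ we have $\alpha_2(\eps)=1$. The rest of the curve is given by
$$1-\eps=\frac{\pi-6\varphi+3\sin2\varphi}{2\sqrt3\,\cos^2\varphi},\qquad
\alpha_2(\eps)=\sqrt{\frac{\pi}{\pi-6\varphi+3\sin2\varphi}},\qquad0\le\varphi\le\frac\pi6 .$$
\end{thm}
\begin{proof}
The first claim is Theorem~\ref{thm:packing}. Let $\kappa(A)$ be the fraction of a regular hexagon of area $A$ covered by the concentric unit disc. It equals $1$ for $A\le3\sqrt3/2$, and decreases continuously and strictly afterwards.

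Apply the moment theorem to a square, with $f$ the indicator of $(1,\infty)$. It shows that a pattern of density $\pi/A$ covers at most a fraction $\kappa(A)$. The hexagonal lattice with cells of area $A$ attains this fraction, once $O(L)$ discs are added along the boundary of $Q_L$. Hence $\theta_2(\eps)=\pi/A$ for the largest $A$ with $\kappa(A)=1-\eps$, and $\alpha_2(\eps)^2=\pi/(A\kappa(A))$.

A hexagon of inradius $\cos\varphi$ has area $A=2\sqrt3\cos^2\varphi$. Its sides cut six segments, each of area $\varphi-\sin\varphi\cos\varphi$, from the unit disc. So $A\kappa(A)=\pi-6\varphi+3\sin2\varphi$.
\end{proof}

In particular $\alpha_2(0)=(2\pi/\sqrt{27})^{1/2}\approx1.0996$, while $\alpha_2(0.01)\approx1.05$ and $\alpha_2(0.05)\approx1.01$. Discarding one percent of the vertices removes almost half of the excess over ideal fairness.

\section{Discussions}

For sampled data, the optimal ratio of the IF$k$CO asymptotically depends only on the intrinsic dimension and on the fraction of outliers. Outliers do help, although they shrink the neighborhoods: they turn a covering problem into a packing problem. Beyond the fraction $1-\delta_d$ they bring no further gain.

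These results do not improve the worst-case approximation ratio. They give no rate of convergence, so they do not predict the optimum at the sizes used in the experiments of \cite{jkl,hxxy}. Algorithm 2 is polynomial, but the analysis applies only to very large instances. Rates for smooth densities and a practical planar algorithm would be useful next steps. It would also be interesting to know the limiting ratio of the greedy heuristics of \cite{jkl,hxxy}, and whether the limit remains independent of the density when $n/k$ stays bounded.

\end{document}
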